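# CONDENSATION AND FRAGMENTATION IN DIRICHLET PRIOR SIEVES FOR FINITE NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A finite normal mixture in $\mathbb R^D$ with known covariance is fitted with $N$ components, symmetric Dirichlet weights with fixed parameter $\lambda$, and means drawn from a positive continuous density on a compact convex set. For fixed $N$, the posterior is known to empty the surplus components when $s=D/2-\lambda>0$. We find how far this survives when $N\to\infty$ and $N=o(n)$. The density and the mixing distribution remain consistent throughout, but the components can be recovered only below a critical size. That size is $\log n$ for $s=0$, $n^{s/(2-s)}$ for $0<s<1$, $n/(\log n)^2$ for $s=1$, and $n$ for $s>1$. Above it, every posterior weight tends to zero. Below it, the surplus is emptied under a curvature condition, which is automatic when $s\le 3/4$ or the truth has one component. Under the same condition, at the critical size with $0<s<1$, each true weight breaks into the jumps of a conditioned $s$-stable subordinator. For uniform weights the critical size is $\log n$ in the plane and $n^{1/3}$ in three dimensions.

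*Key words and phrases:* Bose-Einstein condensation, Dirichlet prior, method of sieves, overfitted mixture, Poisson-Kingman partition, posterior contraction.

## 1. Introduction

When the order of a mixture is unknown, a common Bayesian device is to fit more components than are needed, give the weights a symmetric Dirichlet prior, and let the posterior discard the surplus. Ishwaran and Zarepour (2002) treated this as a method of sieves, in which the number $N$ of fitted components grows with the sample size $n$. They proved that uniform weights are inconsistent when $N/n\to\infty$ and left open the size at which the sieve begins to fail. They also stressed that the goal of a finite mixture analysis is usually the mixing distribution.

The theory now used to justify the device is due to Rousseau and Mengersen (2011). For regular mixtures with a $D$-dimensional component parameter, the surplus weights vanish if the Dirichlet parameter $\lambda$ is less than $D/2$. This is the basis of sparse finite mixture modeling (Malsiner-Walli, Frühwirth-Schnatter and Grün (2016)). That theory holds $N$ fixed, however, and an analyst with no bound on the true order must let $N$ grow. We ask how fast it may grow before the posterior stops finding the components.

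We answer this for normal location mixtures. The failure can come long before inconsistency. In one dimension with $\lambda<1/2$, the components are recovered if and only if
$$N=o\big(n^{(1-2\lambda)/(3+2\lambda)}\big),$$
although the density and the mixing distribution are consistent for all $N=o(n)$. For much larger $N$, each true component is represented by a cloud of nearby atoms, none with appreciable weight. The condition $\lambda<D/2$ thus divides into two ranges. For $D/2-1<\lambda<D/2$ it tolerates at most a fractional power of $n$. For $\lambda<D/2-1$, under a curvature condition, it tolerates every $N=o(n)$.

A heuristic explanation starts from the link, noted by Ishwaran and Zarepour, between uniform weights and Bose-Einstein statistics. The likelihood gives an atom of weight $w$, at distance $y$ from a true mean, an energy of order $\sqrt{nN}\,w|y|^2$. Integrating out $y$ turns the prior factor $w^{\lambda-1}$ into the heavy tail $w^{-1-s}$, where $s=D/2-\lambda$. If $N$ such weights typically have a small sum, the missing mass condenses on one atom for each true component. Otherwise no condensate forms.

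Condensation of independent variables given their sum is classical (Bialas, Burda and Johnston (1997), Janson (2012)). Here the atoms interact through the likelihood, and the energy is generated by the atoms themselves. We control this interaction by a convex variational problem and by comparing configurations that differ by the splitting of one atom.

Other work on unbounded order concerns different priors. Guha, Ho and Nguyen (2021) and Ohn and Lin (2023) obtain rates when $N$ itself has a prior. Ascolani (2026) proves that a Dirichlet process location mixture with fixed mass parameter empties its surplus at nearly the rate $n^{-1/2}$. We know of no earlier threshold for emptying, or limit law for the weights, when $\lambda$ is fixed and $N$ grows.

### 1.1. Hierarchical description of the model

Let $\phi$ be the standard normal density on $\mathbb R^D$, and write $f_Q(x)=\int\phi(x-\theta)\,dQ(\theta)$. The data $\mathbf X=(X_1,\dots,X_n)$ are i.i.d. from $P_0$, with density $f_0=f_{Q_0}$, where
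$$Q_0=\sum_{j=1}^d p_j\delta_{a_j},\qquad p_j>0 .$$
The $a_j$ are distinct interior points of a compact convex set $\Theta$. The fitted model is
$$
\begin{aligned}
(X_i\mid K_i,\theta)&\overset{\rm ind}\sim \mathrm N_D(\theta_{K_i},I), &\qquad (K_i\mid w)&\overset{\rm iid}\sim\sum_{k=1}^N w_k\delta_k,\\
w&\sim\text{Dirichlet}(\lambda,\dots,\lambda),&\theta_k&\overset{\rm iid}\sim H,
\end{aligned}\tag{1}
$$
with $w$ independent of the $\theta_k$. Its mixing distribution is $Q=\sum_k w_k\delta_{\theta_k}$.

**Throughout**, $\lambda>0$ is fixed, $H$ has a density $h$ that is continuous and positive on $\Theta$ and zero elsewhere, and
$$N\to\infty,\qquad N/n\to0 .$$

We write $\Pi$ for the prior, $\Pi(\cdot\mid\mathbf X)$ for the posterior and $\mathbb E$ for posterior expectation. The posterior *empties* if the sum of the $d$ largest weights tends to one. It *fragments* if the largest weight tends to zero. Both limits are in posterior probability, in $P_0$-probability.

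### 1.2. Outline of paper

Put $s=D/2-\lambda$ and
$$
N_c=\begin{cases}1,& s<0,\\ \log n,& s=0,\\ n^{s/(2-s)},&0<s<1,\\ n/(\log n)^2,& s=1,\\ n,& s>1.\end{cases}\tag{2}
$$

Section 2 shows that the density contracts at the rate $\sqrt{N/n}$ (Theorem 1). Section 3 finds the limit of the rescaled error when $s>0$ and $N/\log n\to\infty$ (Theorem 2). It also introduces a curvature condition (C) and shows that it holds whenever $0<s\le3/4$, and for all $s>0$ when $d=1$.

The main results follow.

- Emptying requires $N/N_c\to0$, and the posterior fragments if $N/N_c\to\infty$ (Section 4, Theorem 3).
- If $N/N_c\to0$, the posterior empties, provided that $s=0$ or (C) holds (Section 5, Theorem 4).
- If $N/N_c$ has a positive finite limit, $0<s<1$ and (C) holds, the weights converge to a stable Poisson-Kingman law (Section 6, Theorem 5).

For uniform weights, $\lambda=1$, the critical sizes are as follows. They are sharp for every $Q_0$ when $D\le3$, and under (C) when $D\ge4$.

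| $D$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $N_c$ | $1$ | $\log n$ | $n^{1/3}$ | $n/(\log n)^2$ | $n$ |

The longer proofs are in the Appendix.

## 2. Contraction of the Posterior

Two scales recur:
$$b=\sqrt{N/n},\qquad M=\sqrt{nN}=nb=N/b .$$
Positive constants $c,C$ do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$.

Let $A_j$ be the Voronoi cell of $a_j$ in $\Theta$, with ties broken arbitrarily, and let $\rho(\theta)=\min_j|\theta-a_j|$. Define
$$\mathcal D(Q)=\sum_{j}\Big\{|Q(A_j)-p_j|+\Big|\int_{A_j}(\theta-a_j)\,dQ\Big|\Big\}+\int\rho^2\,dQ .$$
For a signed measure $\mu$ on $\Theta$, let $|\mu|_*=\sup\{|\int g\,d\mu|:\|g\|_{C^3(\Theta)}\le1\}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P_0)$. Set
$$\psi_\theta(x)=\frac{\phi(x-\theta)}{f_0(x)},\qquad u_Q=\frac{f_Q}{f_0}-1,\qquad U_Q=\frac{u_Q}{b},\qquad G_u(\theta)=\langle u,\psi_\theta\rangle .$$
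Thus $\|u_Q\|^2$ is the chi-squared divergence of $f_Q$ from $f_0$.

**Lemma 1.**
(a) *Uniformly over distributions $Q,Q'$ on $\Theta$, we have $\mathcal D(Q)\asymp|Q-Q_0|_*\asymp\|u_Q\|$ and $\|u_Q-u_{Q'}\|\le C|Q-Q'|_*$.*

(b) *The functions $\psi_{a_j}$ and the coordinates of $\nabla_\theta\psi_{a_j}$, $j\le d$, are linearly independent. There is a $u_0\in L^2(P_0)$ such that $G_{u_0}\ge\rho^2$ on $\Theta$ and $G_{u_0}(a_j)=0$ for all $j$.*

Part (a) is a version of the local inequality of Gassiat and van Handel (2014). The Appendix gives a short proof for normals.

The log likelihood ratio, and the potential that describes its derivative, are
$$\ell(Q)=\sum_{i}\log\{1+u_Q(X_i)\},\qquad V_Q(\theta)=n-\sum_i\frac{\psi_\theta(X_i)}{1+u_Q(X_i)} .$$

**Lemma 2.** *There are events $\Omega_n$ with $P_0^n(\Omega_n)\to1$ on which the following hold uniformly.*

(a) *If $\|U_Q\|$ is bounded, then $\ell(Q)=-N\|U_Q\|^2/2+o(N)$ and $\|V_Q/M-G_{U_Q}\|_{C^3}=o(1)$.*

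(b) *If $\|U_Q\|\ge1$, then $\ell(Q)\le-cN\|U_Q\|^2$.*

(c) *For all $Q,Q'$,*
$$-Cn|Q'-Q|_*^2\le\ell(Q')-\ell(Q)+\int V_Q\,d(Q'-Q)\le0 .$$

From now on we work along an arbitrary sequence of samples $\mathbf X\in\Omega_n$. Limits proved for every such sequence hold in $P_0$-probability.

**Theorem 1.** *There is a constant $L$ such that $\Pi(\|U_Q\|>L\mid\mathbf X)\le e^{-N}$.*

So the density contracts at the rate $\sqrt{N/n}$, with no logarithmic loss. The squared quadratic Wasserstein distance from $Q$ to $Q_0$ is at most $C\mathcal D(Q)$, so the mixing distribution is consistent too. Emptying is therefore equivalent to convergence of the $d$ heaviest pairs $(w_k,\theta_k)$ to the pairs $(p_j,a_j)$, up to order.

**Remark 1.** Our results on weights also describe the clustering. Let $n_k=\#\{i:K_i=k\}$. Given the parameters and the data, $n_k$ is a sum of independent indicators with total mean $w_k\{n-V_Q(\theta_k)\}$. When $\|U_Q\|\le L$ this mean is $nw_k\{1+O(b)\}$, so $\sum_k|n_k/n-w_k|$ has conditional expectation $O(b)$. In particular, under fragmentation no cluster holds a positive fraction of the sample.

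## 3. Limits for the Posterior Density

Suppose in this section that $s>0$. On the closed convex cone
$$\mathcal K=\{u\in L^2(P_0):G_u\ge0\text{ on }\Theta,\ G_u(a_j)=0\text{ for all }j\},$$
consider the functional
$$J(u)=\tfrac12\|u\|^2+\log\int G_u^{-\lambda}\,dH .$$
Let $\mathcal T$ be the span of the functions in Lemma 1(b), and let $\psi_\theta^\perp$ be the projection of $\psi_\theta$ on $\mathcal T^\perp$. Taylor's formula gives $\|\psi_\theta^\perp\|\le C\rho(\theta)^2$.

**Lemma 3.** *The functional $J$ has a unique minimizer $u_*$ in $\mathcal K$. Put*
$$G=G_{u_*},\qquad Z=\int G^{-\lambda}dH,\qquad dR_*=\lambda Z^{-1}G^{-1-\lambda}\,dH .$$

(a) *We have $\|u_*\|^2=\lambda$ and $\int\rho^2\,dR_*<\infty$.*

(b) *With $u_1=\int\psi_\theta^\perp\,dR_*$, the difference $u_*-u_1$ lies in the closed convex cone generated by $\{\psi_\theta^\perp:\theta\in\Theta\}$.*

(c) *If $s\le3/4$ or $d=1$, then*
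$$\nabla^2G(a_j)\text{ is positive definite for every }j.\tag{C}$$

Condition (C) concerns only $(Q_0,H,\lambda)$. It holds for every univariate model with $s>0$, because then $s<1/2$.

Let $\nu$ be the probability distribution on $(0,\infty)\times\Theta$ with density
$$\{\Gamma(\lambda)Z\}^{-1}x^{\lambda-1}e^{-xG(\theta)}h(\theta).$$
It is the limiting law of a typical fitted atom, with its weight multiplied by $M$.

**Theorem 2.** *Suppose that $s>0$ and $N/\log n\to\infty$. For each $\delta>0$ and Borel set $\mathcal W$, the following hold with posterior probability tending to one:*

(i) $\|U_Q-u_*\|\le\delta$;

(ii) $\max_k Mw_kG(\theta_k)\le\delta N$;

(iii) $\big|N^{-1}\#\{k:(Mw_k,\theta_k)\in\mathcal W\}-\nu(\mathcal W)\big|\le\delta$.

*In particular, $\int(f_Q-f_0)^2/f_0=\{1+o(1)\}\lambda N/n$ in posterior probability.*

This theorem does not need (C). In its range, the rate in Theorem 1 is exact, and the constant depends on neither $Q_0$ nor $H$.

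## 4. Fragmentation with Large Sieves

### 4.1. Splitting an atom

A configuration $\xi=(w_k,\theta_k)_{k\le N}$ has posterior density
$$\pi(\xi)=I_n^{-1}e^{\ell(Q)}\prod_k w_k^{\lambda-1}h(\theta_k),\tag{3}$$
where $I_n$ is the normalizing constant. For a configuration $\xi^-$ of $N-1$ atoms, with mixing distribution $Q^-$, define $\pi^-(\xi^-)$ by the same formula and *the same* $I_n$.

We use a split that preserves mass and mean, in the manner of Richardson and Green (1997). Given $0<v<W$ and $y\in\mathbb R^D$, replace an atom $(W,\bar\theta)$ of $\xi^-$ by $(v,\theta')$ and $(W-v,\theta'')$, where
$$\theta'=\bar\theta+(1-v/W)y,\qquad\theta''=\bar\theta-(v/W)y .$$
The first child takes the label $N$, and the second keeps the parent's label. The change of variables from $\xi$ to $(\xi^-,v,y)$ has Jacobian one. Put
$$\bar v=v(W-v)/W,\qquad q=M\bar v|y|^2,\qquad\Delta=\ell(Q)-\ell(Q^-).$$
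Note that $v/2\le\bar v\le v$ when $v\le W/2$. By (3),
$$\pi(\xi)=\pi^-(\xi^-)\,\bar v^{\lambda-1}\,\frac{h(\theta')h(\theta'')}{h(\bar\theta)}\,e^{\Delta}.\tag{4}$$

The linear terms cancel in Taylor's formula, so
$$\int g\,d(Q-Q^-)=\tfrac12\bar v\,y^{\mathsf T}\nabla^2g(\bar\theta)y+O\big(\|g\|_{C^3}\bar v|y|^3\big).\tag{5}$$
Hence $|Q-Q^-|_*\le Cq/M$, and Lemmas 1 and 2 give
$$\|U_Q-U_{Q^-}\|\le Cq/N,\qquad -Cq^2/N\le\Delta+\int V_{Q^-}\,d(Q-Q^-)\le0.\tag{6}$$
In particular, $\Delta$ is bounded when $q$ and $\|U_{Q^-}\|$ are bounded.

The volume of the splits with bounded $q$ is measured by
$$\zeta(t)=\int_0^tv^{\lambda-1}\min\{1,(Mv)^{-D/2}\}\,dv,\qquad\chi(t)=\int_0^tv^{\lambda}\min\{1,(Mv)^{-D/2}\}\,dv .$$
Integration shows that
$$t_n:=\frac{N\chi(1)}{\zeta(1/N)}\asymp\begin{cases}N^{1-s},&s<0,\\ N/\log(n/N),&s=0,\\ NM^{-s},&0<s<1,\\ b\log n,&s=1,\\ b,&s>1.\end{cases}\tag{7}$$
Thus $t_n\to0$ exactly when $N/N_c\to0$, and $t_n\to\infty$ exactly when $N/N_c\to\infty$.

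### 4.2. Loss of the large weights

Let $B_j$ be the ball of radius $r$ about $a_j$. We fix $r$ so small that the ball of radius $2r$ lies in $A_j$ and, if (C) holds, $\nabla^2G\succeq cI$ on that ball. Define
$$S_\eta=\sum_j\sum_{k\ne l}w_kw_l\,1\{\theta_k,\theta_l\in B_j,\ \min(w_k,w_l)\le\eta\},\qquad S=S_1\le1 .$$
When $\|U_Q\|\le L$ we have $Q(B_j)=p_j+O(b)$. If $W_j$ is the largest weight in $B_j$, the $j$th term of $S$ lies between $Q(B_j)\{Q(B_j)-W_j\}$ and twice that quantity. Therefore the posterior empties if and only if $\mathbb ES\to0$ in probability.

**Theorem 3.** *If the posterior empties, then $N/N_c\to0$. If $N/N_c\to\infty$, then the posterior fragments.*

**Proof.** Fix $\eta\in(0,1)$, and let $\mathcal A=\{\|U_Q\|\le L,\ \max_kw_k\ge\eta\}$. We prove that
$$\mathbb ES\ge c_\eta\,t_n\,\Pi(\mathcal A\mid\mathbf X).\tag{8}$$
The idea is to free a label by merging two light atoms, and then use that label to split a heavy one.

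On $\mathcal A$ we have $\sum_kw_k\rho(\theta_k)^2\le Cb=CN/M$. So at least $N/2$ atoms are *light*, meaning that $w_k\le4/N$ and $w_k\rho(\theta_k)^2\le4C/M$. There are then at least $cN^2$ triples $(i,k,l)$ of distinct labels such that $w_i\ge\eta$, atoms $k$ and $l$ are light and in the same cell, and $w_k\le w_l$. By exchangeability, the event that $\mathcal A$ holds and $(1,N,2)$ is such a triple has posterior probability at least $c\,\Pi(\mathcal A\mid\mathbf X)/N$.

On this event, merge atom $N$ into atom 2. The corresponding split has $v\le4/N$ and
$$Mv|y|^2\le2M\{w_N\rho(\theta_N)^2+w_2\rho(\theta_2)^2\}\le C.$$
By (6), $\xi^-$ belongs to $\mathcal A^-=\{\|U_{Q^-}\|\le L+1,\ w_1\ge\eta\}$, and $\Delta$ is bounded. Integrating (4) over $(v,y)$ gives
$$\frac{c\,\Pi(\mathcal A\mid\mathbf X)}{N}\le C\zeta(1/N)\int_{\mathcal A^-}\pi^- .\tag{9}$$

On $\mathcal A^-$, atom 1 is within $r/2$ of some $a_j$, because $\eta\rho(\theta_1)^2\le Cb$. Split it with $v\le\eta/2$, $|y|\le r/2$ and $Mv|y|^2\le1$. Both children lie in $B_j$, the product of their weights is at least $\eta v/2$, and $\Delta$ is bounded. By (4) and exchangeability,
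$$\mathbb ES\ge cN^2\eta\,\chi(\eta/2)\int_{\mathcal A^-}\pi^- .$$
Since $\chi(\eta/2)\ge(\eta/2)^{1+\lambda}\chi(1)$, this and (9) prove (8).

If $t_n\to\infty$, then (8) and $S\le1$ give $\Pi(\mathcal A\mid\mathbf X)\to0$ for every $\eta$. By Theorem 1, the posterior fragments. If the posterior empties, then in probability $\mathbb ES\to0$ and $\Pi(\mathcal A\mid\mathbf X)\to1$ for $\eta=\min_jp_j/2$. Hence $t_n\to0$. $\square$

## 5. Emptying with Small Sieves

For the converse we bound $\mathbb ES$ from above, using the conditional law of $(v,y)$ given $\xi^-$. In this section, atoms 1 and $N$ are the children. Exchangeability gives $\mathbb EW=\mathbb E(w_1+w_N)=2/N$.

**Theorem 4.** *Suppose that $N/N_c\to0$. The posterior empties in each of the following cases:*

(a) $s=0$;

(b) *$s>0$ and* (C) *holds, which includes $0<s\le3/4$, and $s>0$ with $d=1$;*

(c) *$s>0$ and $N\le n^{s/(2+10s)}$.*

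The proof uses two lemmas. The first treats small $N$ by a change of scale that leaves the likelihood almost unchanged.

**Lemma 4.** *If $s\ge0$ and $N^5\le M$, then*
$$\mathbb ES\le CN\Big(\sum_{i\ge0:\,2^i\le M/N^5}2^{is}\Big)^{-1}+o(1).$$

**Proof.** Pairs whose smaller weight is at most $N^{-2}$ contribute at most $2/N$ to $S$. Fix $\xi^-$ and a dyadic number $t\in[N^{-2},1]$. Let $E_t$ be the set of splits for which $\|U_Q\|\le L$, both children lie in one $B_j$, $v\le W/2$ and $t/2<v\le t$. On $E_t$ we have $q\le2M\int\rho^2dQ\le CN$.

For $2^i\le M/N^5$, map $(v,y)\in E_t$ to
$$v_i=2^{-i}v,\qquad y_i=(\bar v/\bar v_i)^{1/2}y,\qquad\text{where }\bar v_i=v_i(W-v_i)/W .$$
Here $2^{i-1}\le\bar v/\bar v_i\le2^i$. The map preserves $\bar vyy^{\mathsf T}$, and
$$|y_i|^2=\frac{q}{M\bar v_i}\le\frac{C2^iN^3}{M}\le\frac C{N^2}.$$
The new children therefore lie in $\Theta$. By (5), the new mixing distribution $Q_i$ satisfies $|Q_i-Q|_*\le C(q/M)/N\le C/M$. Lemma 2 then gives $|\ell(Q_i)-\ell(Q)|\le C$.

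The Jacobian of the map is of order $2^{i(D/2-1)}$, and the factor $\bar v^{\lambda-1}$ in (4) is multiplied by a quantity of order $2^{i(1-\lambda)}$. Thus the image of $E_t$ has conditional probability at least $c2^{is}$ times that of $E_t$. The images for different $i$ are disjoint, so $E_t$ has conditional probability at most $C/\sum_i2^{is}$.

On $E_t$ we have $w_1w_N\le Wt$. Sum over $t$, take expectations, and sum over pairs of labels. The event $\|U_Q\|>L$ contributes $o(1)$ by Theorem 1. $\square$

**Lemma 5.** *Suppose that $s>0$, $N/\log n\to\infty$ and* (C) *holds. Then, for $0<\eta\le1$,*
$$\mathbb ES_\eta\le CNM^\lambda\chi(\eta)+o(1),$$
*where $C$ does not depend on $\eta$.*

**Proof.** By Lemma 2(a), there is a $\delta_0>0$ such that $\nabla^2V_{Q^-}\succeq cMI$ on every $B_j$ whenever $\|U_{Q^-}-u_*\|\le\delta_0$. For such $Q^-$, the upper bound in (6) gives
$$\Delta\le-cq\qquad\text{if both children lie in one }B_j.\tag{10}$$

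Let $\mathcal G$ be the event that (i) and (ii) of Theorem 2 hold, with a small $\delta$. Suppose that $\xi\in\mathcal G$ and both children lie in $B_j$. Since $G\ge c\rho^2$ on $B_j$, (ii) implies $q\le C\delta N$. So by (6),
$$\|U_{Q^-}-u_*\|\le C\delta\le\delta_0,\qquad\bar\theta\in B_j.\tag{11}$$

Fix $\xi^-$ satisfying (11). Splits with $v\le W/2$, $|y|\le r$ and $Mv|y|^2\le1$ stay in $\Theta$ and have bounded $\Delta$. They show that the integral of $\pi/\pi^-$ over $(v,y)$ is at least $c\zeta(W/2)$. By (10), the integral of $w_1w_N\,\pi/\pi^-$ over splits with both children in $B_j$ and $v\le\min(\eta,W/2)$ is at most
$$CW\int_0^\eta v^\lambda\int_{|y|\le2r}e^{-cMv|y|^2}\,dy\,dv\le CW\chi(\eta).$$
If $W\ge1/M$, then $\zeta(W/2)\ge cM^{-\lambda}$. If $W<1/M$, then $w_1w_N\le W/M$. In either case the conditional contribution of the pair to $S_\eta1_{\mathcal G}$ is at most $CW\{M^\lambda\chi(\eta)+1/M\}$.

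Take expectations and sum over pairs. The result follows because $N/M\to0$ and $\Pi(\mathcal G\mid\mathbf X)\to1$. $\square$

**Proof of Theorem 4.** In case (a), Lemma 4 gives $\mathbb ES\le CN/\log n+o(1)\to0$. In case (c), it gives
$$\mathbb ES\le CN(N^5/M)^s+o(1)\le CN^{-s/2}+o(1).$$
In case (b), by passing to subsequences and using (c), we may assume $N>n^{s/(2+10s)}$. Since $\zeta(1/N)\asymp M^{-\lambda}$ for $s>0$, Lemma 5 gives $\mathbb ES\le Ct_n+o(1)\to0$. $\square$

**Remark 2.** For $D=1$ and any fixed $\lambda$, a sieve of size $n^{1/3}$ already fragments. The choice $N=\sqrt n$, which Ishwaran and Zarepour (2002) suggest for Dirichlet$(\alpha/N,\dots,\alpha/N)$ weights, therefore does not carry over to any fixed Dirichlet parameter when the components are of interest. In the other direction, Theorem 4(a) shows that the boundary value $\lambda=D/2$ empties for $N=o(\log n)$.

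## 6. Stable Weights at the Critical Size

For $0<s<1$, let $\mathcal P$ be a Poisson process on $(0,\infty)$ with intensity $\gamma(v)=cv^{-1-s}$. We identify a point configuration with its ranked sequence, and write $|\mathcal P|$ for its sum. This sum is a positive stable variable, with a bounded density that is positive on $(0,\infty)$.

Mecke's formula states that
$$E\sum_{v\in\mathcal P}F(v,\mathcal P-\delta_v)=\int EF(v,\mathcal P)\gamma(v)\,dv$$
for $F\ge0$ (Last and Penrose (2017, Theorem 4.1)). Applied to a size-biased point, it shows that the law of $\mathcal P$ given $|\mathcal P|=p$ is determined by
$$E\{F(\mathcal P)\mid|\mathcal P|=p\}\propto E\big\{(p-|\mathcal P|)\,\gamma(p-|\mathcal P|)\,F(\mathcal P+\delta_{p-|\mathcal P|});\ |\mathcal P|<p\big\}.\tag{12}$$
After division by $p$, this is the stable Poisson-Kingman law of Pitman (2003).

**Theorem 5.** *Suppose that $0<s<1$, that* (C) *holds, and that $N/n^{s/(2-s)}\to\tau\in(0,\infty)$. Let $\omega_j$ be the ranked weights of the atoms in $A_j$. The posterior law of $(\omega_1,\dots,\omega_d)$ converges weakly on $(\ell^1)^d$, in $P_0$-probability. In the limit the sequences are independent, and $\omega_j$ is a Poisson process with intensity $c_jv^{-1-s}$ conditioned to have sum $p_j$, where*
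$$c_j=\frac{\tau^{1-s/2}\,(2\pi)^{D/2}\,h(a_j)}{\Gamma(\lambda)\,Z\,\{\det\nabla^2G(a_j)\}^{1/2}} .$$

For example, take uniform weights in $\mathbb R^3$ with $N\sim\tau n^{1/3}$. Every true component then breaks into infinitely many pieces, whose ranked sizes follow a conditioned $1/2$-stable law. By Remark 1, so do the cluster proportions. The power law is produced by the likelihood, since under the prior all weights tend to zero.

**Remark 3.** We have not determined whether (C) can fail when $s>3/4$ and $d\ge2$. Without (C), only Theorems 3 and 4(c) locate the threshold. We have also not identified the limiting weights in the critical windows for $s=0$ and $s=1$. Finally, the results assume known covariance. With a free variance in each component, as in Ishwaran and Zarepour (2002), general mixing distributions are not identified (see Nguyen and Nguyen (2026)), and Lemma 1(a) fails.

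## 7. Appendix: Proofs

**Proof of Lemma 1.** For $\theta$ in a ball containing $\Theta$, and derivatives in $\theta$ up to any fixed order, there is an envelope $\Psi(x)=Ce^{C|x|}\ge1$ with
$$|\partial^\beta\psi_\theta(x)|\le\Psi(x),\qquad\psi_\theta(x)\ge1/\Psi(x).\tag{13}$$
All its moments under $P_0$ are finite. Hence $|u_Q-u_{Q'}|\le C\Psi\,|Q-Q'|_*$, and so $\|u_Q-u_{Q'}\|\le C|Q-Q'|_*$. Taylor expansion in each cell gives
$$\int g\,d(Q-Q_0)=\sum_j\Big[g(a_j)\{Q(A_j)-p_j\}+\nabla g(a_j)^{\mathsf T}\!\int_{A_j}(\theta-a_j)\,dQ\Big]+O\Big(\|g\|_{C^2}\!\int\rho^2dQ\Big).\tag{14}$$
Thus $|Q-Q_0|_*\le C\mathcal D(Q)$.

Convolution with $\phi$ is invertible on polynomials, so each polynomial $g$ equals $G_u$ for a polynomial $u$. It follows that
$$\Big|\int g\,d(Q-Q_0)\Big|=|\langle u,u_Q\rangle|\le C_g\|u_Q\|.$$
Taking $g=C\prod_j|\theta-a_j|^2$ produces $u_0$ and shows that $\int\rho^2dQ\le C\|u_Q\|$. Polynomials can have arbitrary values and gradients at the $a_j$. This proves the linear independence and, with (14), bounds the remaining terms of $\mathcal D(Q)$ by $C\|u_Q\|$. $\square$

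**Proof of Lemma 2.** Let $\Omega_n$ be the event that $\sum_i\Psi(X_i)^6\le2nP_0\Psi^6$ and that, for all $\theta,\theta'\in\Theta$ and $|\beta|,|\beta'|\le3$,
$$\Big|\sum_i\partial^\beta\{\psi_\theta(X_i)-1\}\Big|\le MN^{-1/4},$$
$$\Big|\sum_i\partial^\beta\psi_\theta(X_i)\,\partial^{\beta'}\psi_{\theta'}(X_i)-n\langle\partial^\beta\psi_\theta,\partial^{\beta'}\psi_{\theta'}\rangle\Big|\le n^{3/4}.$$
Both sums are centered. By Sobolev embedding on a ball, their suprema are bounded by the $L^2$ norms of finitely many derivatives, and by (13) these norms have expected square $O(n)$. Since $MN^{-1/4}=n^{1/2}N^{1/4}$, we have $P_0^n(\Omega_n)\to1$.

Now $1+u_Q\ge1/\Psi$ and $|u_Q|\le C\Psi\|u_Q\|$. Expanding the logarithm gives, on $\Omega_n$,
$$\big|\ell(Q)+n\|u_Q\|^2/2\big|\le C\{MN^{-1/4}\|u_Q\|+n^{3/4}\|u_Q\|^2+n\|u_Q\|^3\}.\tag{15}$$
The identity $(1+u)^{-1}=1-u+u^2/(1+u)$ similarly gives
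$$\|V_Q-nG_{u_Q}\|_{C^3}\le C\{MN^{-1/4}+n^{3/4}\|u_Q\|+n\|u_Q\|^2\}.$$
These inequalities prove (a).

For (b), put $Q_t=Q_0+t(Q-Q_0)$ with $0<t<1$. Concavity gives $\ell(Q)\le\ell(Q_t)/t$. Since $M\le n\|u_Q\|$ and $\|u_Q\|\le C$, applying (15) to $Q_t$ yields
$$\ell(Q)\le n\|u_Q\|^2\{-t/2+Ct^2+o(1)\}.$$
Choose a small fixed $t$.

For (c), the first derivative of $\ell$ at $Q$ along the segment to $Q'$ is $-\int V_Q\,d(Q'-Q)$. The second derivative on that segment lies between $-C|Q'-Q|_*^2\sum_i\Psi(X_i)^4$ and zero. $\square$

**Proof of Theorem 1.** We first show that
$$\Pi(\mathcal D\le Tb)\le(CT)^{CN}\,\Pi(\mathcal D\le3b),\qquad T\ge1.\tag{16}$$

Suppose that $Tb\le\min_jp_j/2$. Fix the assignment of labels to cells, with $N_j$ labels in $A_j$. Use as coordinates the cell masses $m_j=Q(A_j)$, the relative weights within cells, and the locations. Keep the relative weights fixed and apply the map
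$$m_j\mapsto p_j+(m_j-p_j)/T,\qquad\theta_k\mapsto a_j+(\theta_k-a_j)/T\quad(\theta_k\in A_j).$$
This sends $\{\mathcal D\le Tb\}$ injectively into $\{\mathcal D\le3b\}$ and preserves the assignment. Its Jacobian is $T^{-(DN+d-1)}$. The affected part of the prior density is $\prod_jm_j^{\lambda N_j-1}\prod_kh(\theta_k)$, which changes by a factor of at most $C^N$. This proves (16) in the stated range.

For larger $T$ it suffices that $\Pi(\mathcal D\le3b)\ge(cb)^{CN}$. To see this, place $d$ atoms within $cb$ of the true weights and locations, and give the others weights below $cb/N$. Then use $\Gamma(N\lambda)/\Gamma(\lambda)^N\ge c^NN^{\lambda N}$.

By Lemma 2(a), $\ell\ge-CN$ on $\{\mathcal D\le3b\}$. Lemma 2(b) and (16) now give, for $T$ above a fixed constant,
$$\Pi(Tb<\mathcal D\le2Tb\mid\mathbf X)\le\exp\{-cNT^2+CN\log(CT)\}.$$
Sum over dyadic $T$ beyond a large constant, and apply Lemma 1(a). $\square$

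**Proof of Lemma 3.** The function $u\mapsto\log\int G_u^{-\lambda}dH$ is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma. It is at least $-\lambda\log\|u\|-C$. It is finite at $u_0$, because $2\lambda<D$. Thus $J$ is strictly convex, lower semicontinuous and coercive, and has a unique minimizer.

Differentiating $J(tu_*)$ at $t=1$ gives $\|u_*\|^2=\lambda$. For $u\in\mathcal K$, differentiating $J(u_*+tu)$ at $t=0+$ by monotone convergence gives
$$\langle u_*,u\rangle\ge\int G_u\,dR_* .\tag{17}$$
The choice $u=u_0$ completes (a).

Since the $a_j$ are interior points, $\nabla G_u(a_j)=0$ for $u\in\mathcal K$. Therefore $\mathcal K$ is the dual cone, in $\mathcal T^\perp$, of $\{\psi_\theta^\perp\}$. Inequality (17) says that $\langle u_*-u_1,u\rangle\ge0$ on $\mathcal K$. The bipolar theorem proves (b).

For (c), suppose that $\nabla^2G(a_j)$ has a null vector $e$ of length one. Since $G$ is smooth and nonnegative, $G(a_j+xe)=O(x^4)$ and $\nabla G(a_j+xe)=O(x^2)$. Hence
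$$G(a_j+xe+y)\le C(x^4+|y|^2),\qquad y\perp e.$$
Integrating over $|y|\le x^2$ gives, for a small $x_0>0$,
$$\int\rho^2\,dR_*\ge c\int_0^{x_0}x^{2-4(1+\lambda)+2(D-1)}\,dx=c\int_0^{x_0}x^{4s-4}\,dx .$$
For $s\le3/4$ this contradicts (a).

If $d=1$, translate so that $a_1=0$. Then
$$\langle\psi_\theta^\perp,\psi_{\theta'}^\perp\rangle=\exp(\theta^{\mathsf T}\theta')-1-\theta^{\mathsf T}\theta',$$
whose Hessian in $\theta$ at zero is $\theta'\theta'^{\mathsf T}\succeq0$. By (b), $\nabla^2G(0)\succeq\int\theta\theta^{\mathsf T}dR_*\succ0$. $\square$

**Proof of Theorem 2.** The measure $w^{\lambda-1}e^{-MwG(\theta)}h(\theta)\,dw\,d\theta$ on $(0,\infty)\times\Theta$ has total mass
$$z_n=\Gamma(\lambda)ZM^{-\lambda}.$$
After normalization, it gives $(Mw,\theta)$ the law $\nu$. Every fixed power of $n$ is $e^{o(N)}$, because $N/\log n\to\infty$.

*Upper bound.* On $\{\|U_Q\|\le L\}$, complete the square in Lemma 2(a). Since $\langle u_*,u_Q\rangle=\int G\,dQ$,
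$$\ell(Q)=\frac{\lambda N}2-\frac N2\|U_Q-u_*\|^2-M\sum_kw_kG(\theta_k)+o(N).\tag{18}$$
In the integral defining $I_n$, use the simplex constraint to eliminate the largest weight. There are $N$ choices for its label, and its factor $w^{\lambda-1}$ is at most $N$. Dropping the constraints on the remaining weights makes the other $N-1$ rescaled atoms i.i.d. with law $\nu$, at the cost of a factor $z_n^{N-1}$.

Each failure in the theorem now costs an exponential factor.

- Failure of (i) contributes $e^{-\delta^2N/2}$ in (18).
- If the largest atom violates (ii), it contributes $e^{-\delta N}$ in (18). For the other atoms, $xG(\theta)$ is Gamma$(\lambda)$ under $\nu$, so a violation has probability at most $e^{-\delta N/2}$.
- Failure of (iii) has probability at most $e^{-c\delta^2N}$, by Hoeffding's inequality.

The part of $I_n$ on which $\|U_Q\|\le L$ and one of (i)–(iii) fails is therefore at most $z_n^N\exp\{\lambda N/2-c_\delta N+o(N)\}$. By Theorem 1, it remains to prove
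$$I_n\ge z_n^N\exp\{\lambda N/2-o(N)\}.\tag{19}$$

*Lower bound.* Fix $\epsilon\in(0,1/2)$. By Lemma 3(b), there are $\beta_i>0$ and $\theta_i^*\in\Theta$, $i\le k_0$, such that $\sum_i\beta_i\psi^\perp_{\theta_i^*}$ is within $\epsilon$ of $u_*-u_1$. We also have
$$\int x\psi_\theta^\perp\,d\nu=u_1,\qquad\int x\rho^2\,d\nu<\infty.$$
So we can choose $T$ such that $\nu(x\le T)\ge1-\epsilon$ and the mean of $x\psi_\theta^\perp$, given $x\le T$, is within $\epsilon$ of $u_1$. We restrict the integral $I_n$ in three stages.

First, require $N'=N-d-k_0$ atoms to satisfy
$$x_k=Mw_k\le T,\qquad\Big\|N^{-1}\sum_kx_k\psi^\perp_{\theta_k}-u_1\Big\|\le2\epsilon.$$
By Chebyshev's inequality, this event has probability at least $(1-\epsilon)^N/2$ under $\nu^{N'}$. Since $\langle u_*,u_1\rangle=\int G\,dR_*=\lambda$, it implies $\sum_kx_kG(\theta_k)\ge N(\lambda-C\epsilon)$. Its mass under $\prod w_k^{\lambda-1}h(\theta_k)$ is thus at least $z_n^{N'}e^{N(\lambda-C\epsilon)}$.

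Second, put $k_0$ atoms within $1/n$ of the pairs $(b\beta_i,\theta_i^*)$. Let $R$ be the measure formed by all atoms placed so far. Its mass is $O(b)$.

Third, write the projection of $\int\psi_\theta\,dR$ on $\mathcal T$ as
$$\sum_j\{\alpha_j\psi_{a_j}+\alpha_j'^{\mathsf T}\nabla\psi_{a_j}\}.$$
The coefficients are $O(b)$, by Lemma 1(b). Taking the inner product with $1\in\mathcal T$ shows that $\sum_j\alpha_j=R(\Theta)$. We may therefore place the last $d$ atoms within $1/n$ of the pairs $(p_j-\alpha_j,\ a_j-\alpha_j'/p_j)$ while respecting the simplex constraint.

Taylor's formula gives $u_Q=\int\psi_\theta^\perp\,dR+O(b^2+1/n)$ in $L^2(P_0)$. Hence $\|U_Q-u_*\|\le4\epsilon$, and $\ell(Q)\ge-N(\lambda/2+C\epsilon)$. The second and third stages have mass at least a fixed negative power of $n$. Consequently
$$I_n\ge z_n^N\exp\{\lambda N/2-C\epsilon N-o(N)\},$$
with $C$ independent of $\epsilon$. This proves (19). $\square$

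**Proof of Theorem 5.** The mass outside $\bigcup_jB_j$ is $O(b)$ with posterior probability tending to one, so we may define $\omega_j$ using $B_j$ in place of $A_j$. Note that $NM^{-s}\to\tau^{1-s/2}$. We derive a split-merge identity for any limit law and show that it has only one solution. For a related characterization of the Poisson-Dirichlet law, see Diaconis, Mayer-Wolf, Zeitouni and Zerner (2004).

*Step 1: Tightness.* Lemma 5 gives $\limsup_n\mathbb ES_\eta\le C\eta^{1-s}$. Also,
$$Q(B_j)\sum_{\theta_k\in B_j,\ w_k\le\eta}w_k\le S_\eta+\eta .$$
Weights of rank beyond $1/\eta$ are at most $\eta$. So the posterior laws are tight in $(\ell^1)^d$, and every subsequential limit satisfies $|\omega_j|=p_j$ almost surely. Fix such a limit, with expectation $E$, and fix $j$.

*Step 2: The split-merge identity.* Write $\omega\setminus l$ for the collection $(\omega_1,\dots,\omega_d)$ with the $l$th point of $\omega_j$ removed, and put $\gamma(v)=c_jv^{-1-s}$. We claim that, for all Borel $F\ge0$,
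$$E\sum_{k\ne l}F(\omega_{jk},\omega_{jl},\omega\setminus\{k,l\})=E\sum_l\int_0^{\omega_{jl}}F(v,\omega_{jl}-v,\omega\setminus l)\,\frac{\gamma(v)\gamma(\omega_{jl}-v)}{\gamma(\omega_{jl})}\,dv .\tag{20}$$
Sums run over positive weights.

It suffices to consider $F$ that vanishes unless its first two arguments exceed some $\eta>0$, and is continuous on the compact space of ranked sequences of sum at most one, with the product topology. Define
$$\Phi(W,\cdot)=\int_0^WF(v,W-v,\cdot)\,\bar v^{-1-s}\,dv .$$
This is bounded, uniformly continuous, and zero for $W\le2\eta$. Let $L_n$ be the posterior analogue of the left side of (20), and let
$$R_n=\mathbb E\sum_l\Phi(\omega_{jl},\omega\setminus l).$$
Both random sums are bounded continuous functions of $\omega$. We must show that $L_n=c_jR_n+o(1)$.

Take $\mathcal W=[1,2]\times B_j$. Choose $\delta_n\to0$ so slowly that $\delta_nN\to\infty$ and the event $\mathcal G_n$ on which (i)–(iii) of Theorem 2 hold with $\delta=\delta_n$ has posterior probability tending to one. As in (11), merging two atoms of $B_j$ in a configuration from $\mathcal G_n$ produces an element of
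$$\mathcal G_n^-=\{\|U_{Q^-}-u_*\|\le C\delta_n\}.$$
In the bounded sums below we may therefore require the merged configuration to lie in $\mathcal G_n^-$, with total error $o(1)$. On $\mathcal G_n^-$, uniformly, $V_{Q^-}/M\to G$ in $C^3$, and any atom of $B_j$ with weight at least $\eta$ tends to $a_j$. Put
$$Y_n=\int_{\mathcal G_n^-}1\{\bar\theta\in B_j\}\,\Phi(W,\text{other weights})\,\pi^-(\xi^-)\,d\xi^-,$$
where $(W,\bar\theta)$ is atom 1 of $\xi^-$.

To evaluate $L_n$, use (4), with both children heavier than $\eta$. By (5) and (6),
$$\Delta=-\tfrac12M\bar v\,y^{\mathsf T}\nabla^2G(a_j)y+o(1)$$
uniformly for bounded $q$. The bound (10) controls the remaining $y$. Integrating out $y$ and using exchangeability gives
$$L_n=\{1+o(1)\}N^2M^{-D/2}\kappa_jY_n+o(1),\qquad\kappa_j=\frac{(2\pi)^{D/2}h(a_j)}{\{\det\nabla^2G(a_j)\}^{1/2}} .\tag{21}$$

To evaluate $R_n$, multiply its random sum by
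$$\frac{\#\{k:(Mw_k,\theta_k)\in\mathcal W\}}{N\nu(\mathcal W)},$$
which is bounded and tends to one in posterior probability. This gives a sum over pairs consisting of a heavy atom $l$ and an atom $k$ in the window $\mathcal W$. Merge $k$ into $l$. The weights change by $O(1/M)$, so $\Phi$ changes by $o(1)$ uniformly, and at most $1/\eta$ values of $l$ contribute.

For these splits, $q$ is bounded and $|\theta''-\bar\theta|=O(1/M)$. Moreover, $G(\bar\theta)$ and $\nabla G(\bar\theta)$ tend to zero. Hence (6) gives
$$\Delta=-M\int G\,d(Q-Q^-)+o(1)=-MvG(\theta')+o(1).$$
By (4), the integral of $\pi/\pi^-$ over $(Mv,\theta')\in\mathcal W$ is $\{1+o(1)\}z_n\nu(\mathcal W)$. Therefore
$$R_n=\{1+o(1)\}Nz_nY_n+o(1).\tag{22}$$
Since $NM^{-D/2}\kappa_j/z_n\to c_j$, (21) and (22) prove (20).

*Step 3: Identification of the limit.* Write $p=p_j$. Let $g\ge0$ be a bounded Borel function of the sequences $\omega_i$, $i\ne j$. On point configurations $\sigma$ with $|\sigma|<p$, define the measure
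$$\Lambda(f)=E\Big\{g\sum_l\frac{f(\omega_j-\delta_{\omega_{jl}})}{\gamma(\omega_{jl})}\Big\}.$$
It is finite, because $1/\gamma(v)\le v/c_j$ for $v\le1$. The removed point equals $p-|\sigma|$, so (20) becomes
$$\int\sum_{v\in\sigma}F(v,\sigma-\delta_v)\,\Lambda(d\sigma)=\iint F(v,\sigma)\,1\{|\sigma|+v<p\}\,\gamma(v)\,dv\,\Lambda(d\sigma).\tag{23}$$

Let $\mathcal P$ be Poisson with intensity $\gamma$, and let $\mathcal P_\eta$ be its restriction to $(\eta,\infty)$. Let $\Lambda_\eta$ be $\exp(\int_\eta^\infty\gamma)$ times the restriction of $\Lambda$ to configurations with no point above $\eta$. Apply (23) $K$ times to configurations with exactly $K$ points above $\eta$, and sum over $K$. The result is
$$\Lambda(f)=\int E\{f(\sigma+\mathcal P_\eta);\ |\sigma|+|\mathcal P_\eta|<p\}\,\Lambda_\eta(d\sigma).\tag{24}$$

Take $f$ bounded and Lipschitz on $\ell^1$. For fixed $\delta>0$, the contribution of $|\sigma|>\delta$ to (24) is at most $\|f\|_\infty$ times the $\Lambda$-measure of the event that the points of size at most $\eta$ have sum greater than $\delta$. This tends to zero with $\eta$, and still does so if $\delta=\delta(\eta)\to0$ slowly enough.

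For $|\sigma|\le\delta(\eta)$, the integrand in (24) converges uniformly to $E\{f(\mathcal P);|\mathcal P|<p\}$. Taking $f=1$ shows that $\Lambda_\eta\{|\sigma|\le\delta(\eta)\}$ converges to a finite constant, since $P(|\mathcal P|<p)>0$. Thus $\Lambda$ is a constant multiple of the law of $\mathcal P$ restricted to $\{|\mathcal P|<p\}$.

Finally, $|\omega_j|=p$ implies
$$p\,E\{gF(\omega_j)\}=\int(p-|\sigma|)\,\gamma(p-|\sigma|)\,F(\sigma+\delta_{p-|\sigma|})\,\Lambda(d\sigma).$$
Comparison with (12), with $F=1$ fixing the constant, gives
$$E\{gF(\omega_j)\}=E(g)\,E\{F(\mathcal P)\mid|\mathcal P|=p\}.$$
So $\omega_j$ has the stated law and is independent of the other sequences. This holds for every $j$ and every subsequential limit. $\square$
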